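\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Smoothed complexity of inconsistent projections\\ and of basis pursuit in any norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

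\begin{abstract}
Projection methods for basis pursuit are usually analyzed through error bounds. Their constants can be arbitrarily poor, and for nonpolyhedral norms they may fail altogether. We prove that a random perturbation of size $\sigma$ restores them with explicit polynomial constants. The following statements concern the perturbed problem in $\RR^n$ and hold with probability $0.99$. Alternating projections between a closed convex set and a randomly moved compact convex subset of the unit ball gain a digit every $O(n^{5/2}/\sigma^2)$ steps. If the sets end up at distance $\delta\ge\sigma$, the bound improves to $O(1+n/(\sigma\delta))$, and an example attains this order. For basis pursuit with normalized data, in any norm that is within a factor $\nu$ of the Euclidean one, keeping the subproblems inconsistent leads to a restarted Douglas--Rachford method that needs $O(\nu^2n\sigma^{-1}\log(1/\varepsilon))$ projections. For the $\ell_1$-norm, a version of BP-MAP with finite inner loops also has polynomial smoothed complexity. Finally, every randomly shifted nonexpansive map satisfies an error bound with constant $O(nR/\sigma)$ on the ball of radius $2R$, provided that it has a fixed point of norm at most $R$. This order is optimal, and the result covers semidefinite programming.
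\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to reconstruct a structured vector from linear measurements is to solve
\begin{equation}\label{BP}
\min\ \|x\|\qquad\text{s.t.}\qquad x\in\M:=\{x\in\RR^n\mid Ax=b\},\tag{BP}
\end{equation}
where $A\in\RR^{m\times n}$ and $m\le n$. With the $\ell_1$-norm this is basis pursuit \cite{CDS}. Group norms promote block sparsity, and the nuclear norm promotes low rank. We allow any norm. Writing $|\cdot|$ for the Euclidean norm, we scale $\|\cdot\|$ so that
\begin{equation}\label{eq:nu}
|x|/\nu\le\|x\|\le|x|\qquad\text{for all }x\in\RR^n.
\end{equation}
One can take $\nu=\sqrt n$ in the three examples above.

Behling, Bello-Cruz, Santos and Silva \cite{BBSS} solve the $\ell_1$ problem by a scheme called BP-MAP. It runs the method of alternating projections (MAP) between $\M$ and a ball that is too small to meet $\M$, and then enlarges the radius by the distance found. The design rests on the principle that inconsistency speeds up MAP, which was established in \cite{BBS} under error bound assumptions. The convergence theory of BP-MAP does not bound the number of projections. Each inner loop is infinite, and the stated rate involves a Hoffman constant $\omega$ whose size is unknown. The existence of this constant also depends on the ball being a polyhedron.

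This raises two questions. Does inconsistency make MAP fast for arbitrary convex sets, and by how much? Can it be used to solve \eqref{BP} with polynomially many projections per digit? In the worst case the first answer is negative, since two nearly parallel segments make MAP arbitrarily slow at any fixed distance. We therefore follow the smoothed analysis of Spielman and Teng \cite{ST}, in which an arbitrary instance is slightly perturbed at random.

The earlier results we know of are of three kinds. The first is qualitative. Monotone operators are differentiable almost everywhere \cite{Mignot}, and transversality and second-order conditions are generic for semialgebraic data \cite{BDL,DIL}. The Douglas--Rachford method is eventually linear for basis pursuit \cite{DZ} and, under strict complementarity, for semidefinite programs \cite{KJY}. None of this bounds the rate in terms of the dimension. The second kind gives explicit rates under sparse recovery conditions \cite{ORS,RBA}. The third and closest kind gives polynomial bounds for polyhedral problems. These include smoothed bounds for the perceptron \cite{BD} and for gradient methods on matrix games \cite{AS}, and high-probability bounds for a restarted primal-dual method on random linear programs \cite{Xiong}.

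Our results need no polyhedral, smooth or semialgebraic structure. In the summary below, $\sigma$ is the size of the perturbation and $p$ is the failure probability, up to a factor of two. Their ranges are given in \eqref{eq:standing}.

\begin{enumerate}
\item[(i)] Let a compact convex subset of the unit ball undergo a random rigid motion, and let its resulting distance to a second closed convex set be $\delta>0$. Then MAP contracts from the first step, with condition number
\[
O\Big(\frac np\Big(\frac1{\sigma\delta}+\frac1{\delta^2}\Big)\Big)
\]
(Theorem~\ref{thm:map}). The first term is attained (Example~\ref{ex:cube}). A polynomial bound also holds without reference to $\delta$, whether or not the sets meet (Corollary~\ref{cor:map}).
\item[(ii)] For every norm satisfying \eqref{eq:nu}, and after a Gaussian perturbation of normalized data $(A,b)$, problem \eqref{BP} is solved to relative distance $\varepsilon$ with
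\[
O\Big(\frac{\nu^2n}{\sigma p^2}\log\frac1\varepsilon\Big)
\]
projections (Theorem~\ref{thm:bp}). For the $\ell_1$-norm we also bound the constant $\omega$ of \cite{BBSS}, and the total work of BP-MAP with halved radius steps and finite inner loops (Theorem~\ref{thm:bpmap}).
\item[(iii)] A randomly shifted nonexpansive map that has a fixed point of norm at most $R$ satisfies an error bound on the ball of radius $2R$. Its constant is $O(nR/(\sigma p))$, and this order is optimal (Theorem~\ref{thm:general} and Example~\ref{ex:general}). The theorem applies to convex programs with perturbed cost and right-hand side.
\end{enumerate}

The bound in (i) deteriorates as $\delta\to0$, and it must. Between a unit disc and a line at distance $\delta$, the asymptotic contraction factor of MAP is $1/(1+\delta)$ in every position. Since BP-MAP closes the gap, its inner loops can become arbitrarily slow when the ball is curved. For (ii) we keep the gap open, translating $\M$ by the latest displacement vector. This gives Algorithm~\ref{alg}, where $\mathcal B_*$ is the unit ball of the dual norm and $P_W$ is the Euclidean projection onto a set $W$.

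\begin{algorithm}[ht]
\caption{Alternating projections with a persistent gap}\label{alg}
\begin{algorithmic}[1]
\Require $u^0:=0\in\RR^n$
\For{$k=0,1,2,\dots$}
\State Compute the displacement $y^k:=P_{\mathcal B_*}(u^k)$ and set $x^k:=u^k-y^k$
\State Set $u^{k+1}:=P_{\M+y^k}(x^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Here $x^k$ is the projection of $u^k$ onto the $\|\cdot\|$-ball of radius $\|x^k\|$. In the limit, $(x^*,x^*+y^*)$ is a best approximation pair between the optimal ball and the disjoint set $\M+y^*$. The iteration itself is not new: it is the Douglas--Rachford method \cite{LM}. Reading it through inconsistency is what drives our proof. We establish an error bound for a penalized, inconsistent version of \eqref{BP}, and then show that opening a small gap hardly changes the distribution of the data.

We borrow several tools. Lemma~\ref{lem:isolation} is a Gaussian form of the sliding paraboloid argument from elliptic equations \cite{Cabre,Savin}. It plays the role that isolation lemmas play in discrete optimization \cite{BV}. Section~\ref{sec:general} applies the area formula to resolvents, as in \cite{AA}, and uses the idea of Stein and Str\"omberg \cite{SS} of controlling the dependence on the dimension by a maximal ergodic theorem. The passage from error bounds to restarted methods follows \cite{AHLL,LY}.

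Section~\ref{sec:facts} contains background and two probabilistic lemmas. Sections~\ref{sec:map}, \ref{sec:bp} and \ref{sec:general} prove (i), (ii) and (iii), respectively. Section~\ref{sec:concluding} discusses the limits of the results.

\section{Background and two perturbation lemmas}\label{sec:facts}

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Throughout,
\begin{equation}\label{eq:standing}
n\ge2,\qquad 0<\sigma\le\tfrac1{16},\qquad s:=\sigma/\sqrt n,\qquad e^{-10n}\le p<1,\qquad 0<\varepsilon\le\tfrac12.
\end{equation}
Thus a vector with law $N(0,s^2I_n)$ has length about $\sigma$. Let $G$ be a standard Gaussian matrix or vector with at most $n$ rows and at most $n$ columns. Gaussian concentration and the bound $\EE\op G\le2\sqrt n$ give
\begin{equation}\label{eq:gauss}
\PP(\op G>8\sqrt n)\le e^{-18n}\le\frac p{100},\qquad
\EE e^{\lambda\op G}\le1+C\lambda\sqrt n\quad(0\le\lambda\le n^{-1/2}).
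\end{equation}
We use standard facts on convex functions and monotone operators from \cite{BC}, and the area formula and Alexandrov's theorem from \cite{EG}.

Let $W$ and $Y$ be nonempty closed convex sets. A MAP step $x^+=P_WP_Y(x)$ is a projected gradient step for $\frac12\dist(\cdot,Y)^2$. By \cite[Lemma~2.3]{BT},
\begin{equation}\label{eq:pg}
|x^+-z|^2+\dist(x^+,Y)^2-\dist(z,Y)^2\le|x-z|^2\qquad\text{for all }z\in W.
\end{equation}

For a nonexpansive map $T$, a \emph{Halpern cycle} of length $N$ sends $a^0$ to $a^N$, where
\[
a^{j+1}:=\tfrac1{j+2}\,a^0+\tfrac{j+1}{j+2}\,Ta^j.
\]
The \emph{restarted iteration} of $T$ repeats such cycles, starting from the origin.

\begin{proposition}\label{prop:rates}
Let $T$ be nonexpansive with a fixed point $u^*$. Suppose that $K\ge1$ and
\begin{equation}\label{eq:EB}
|u-u^*|\le K|u-Tu|\qquad\text{whenever }|u-u^*|\le|u^*|.
\end{equation}
If $N\ge4K$, each cycle of the restarted iteration at least halves the distance to $u^*$. If $T$ is firmly nonexpansive, then also $|T^k(0)-u^*|\le e^{-k/(2K^2)}|u^*|$.
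\end{proposition}

\begin{proof}
Both iterations stay in the ball where \eqref{eq:EB} holds. The first claim follows from Lieder's bound $|a^N-Ta^N|\le2|a^0-u^*|/(N+1)$; see \cite{Lieder}. The second follows from $|Tu-u^*|^2\le|u-u^*|^2-|u-Tu|^2$.
\end{proof}

Our first lemma says that, at most parameter values, an optimal value function lies everywhere above a tangent paraboloid.

\begin{lemma}\label{lem:isolation}
Let $\mathcal F$ be a family of $C^2$ functions on $\RR^d$ whose Hessians have a common upper bound. Assume that $F:=\min_{f\in\mathcal F}f$ is attained at every point and is Lipschitz. Let $\Lambda\ge0$ be a measurable function such that
\[
\Delta f(\xi)-s^{-2}\scal{\xi}{\nabla f(\xi)}\le\Lambda(\xi)\qquad\text{whenever }f\in\mathcal F\text{ and }f(\xi)=F(\xi).
\]
Let $t>0$ and $\xi\sim N(0,s^2I_d)$. Except with probability at most $\EE e^{t\Lambda(\xi)}-1$, the function $F$ is differentiable at $\xi$ and
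\begin{equation}\label{eq:parab}
F(\xi+h)\ge F(\xi)+\scal{\nabla F(\xi)}h-\frac{|h|^2}{2t}\qquad\text{for all }h\in\RR^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of points with the stated property, and put $S(\xi):=\xi+t\nabla F(\xi)$ on $\Gamma$. For every $a\in\RR^d$, the function $F+|\cdot-a|^2/(2t)$ has a minimizer $\xi$. At this point $F$ is touched from below by a paraboloid and from above by a member of $\mathcal F$. Hence $\xi\in\Gamma$ and $S(\xi)=a$. This shows that $S(\Gamma)=\RR^d$.

At points of $\Gamma$, the first-order Taylor remainder of $F$ is bounded in absolute value by a fixed multiple of $|h|^2$, for all $h$. Consequently, $\Gamma$ is closed and $S$ is Lipschitz on it. Since $F$ is semiconcave, Alexandrov's theorem shows that $S$ has derivative $I+t\nabla^2F$ at almost every $\xi\in\Gamma$. If $f$ attains the minimum at such a point, then
\[
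\nabla F=\nabla f\qquad\text{and}\qquad0\preceq I+t\nabla^2F\preceq I+t\nabla^2f.
\]
In particular, $0\le\det(I+t\nabla^2F)\le e^{t\Delta f}$. The Gaussian density $\gamma$ satisfies $\gamma(\xi+q)\le\gamma(\xi)e^{-\scal\xi q/s^2}$. By the area formula,
\[
1\le\int_\Gamma\gamma(S(\xi))\det(I+t\nabla^2F(\xi))\,d\xi
\le\int_\Gamma e^{t\Lambda}\gamma\,d\xi\le\EE e^{t\Lambda}-\PP(\xi\notin\Gamma).\qedhere
\]
\end{proof}

The second lemma allows us to move a random right-hand side in the direction of its own multiplier.

\begin{lemma}\label{lem:transport}
Let $d\le n$, let $B$ be a maximal monotone operator on $\RR^d$ whose values have norm at most $\beta$, and let $0<\tau\beta\le\sigma/n$. If $b\sim N(\bar b,s^2I_d)$, then for every Borel set $E$,
\[
\PP\big((b+\tau B(b))\cap E\ne\emptyset\big)\le\PP(b\in E)+C\tau\beta n/\sigma.
\]
\end{lemma}

\begin{proof}
The event on the left is $\{b\in J(E)\}$, where $J:=(I+\tau B)^{-1}$. The map $J$ is nonexpansive and moves points by at most $\tau\beta$. If $\gamma$ is the density of $b$, it follows that
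\[
\int_{J(E)}\gamma\le\int_E\gamma(Ja)\,da\le\int_E\gamma(a)\,e^{\tau\beta|a-\bar b|/s^2}da
\le\PP(b\in E)+\EE e^{\tau\beta|b-\bar b|/s^2}-1.
\]
Now apply \eqref{eq:gauss} with $\lambda=\tau\beta/s$.
\end{proof}

\section{Alternating projections between arbitrary convex sets}\label{sec:map}

Let $W_0$ be a nonempty compact convex subset of the Euclidean unit ball. Let $Y\subset\RR^n$ be nonempty, closed and convex. We move the first set to
\[
W:=e^\Omega W_0+v,\qquad\Omega:=s(G-G^\top)/\sqrt2,\qquad v\sim N(0,s^2I_n),
\]
where $G$ is an $n\times n$ standard Gaussian matrix independent of $v$. By \eqref{eq:gauss}, each of the bounds $\op\Omega\le12\sigma$ and $|v|\le8\sigma$ fails with probability at most $p/100$. Put $\delta:=\dist(W,Y)$.

\begin{theorem}\label{thm:map}
With probability at least $1-p$, the following holds. If $\delta>0$, then $W$ has a unique point $x^*$ nearest to $Y$, and
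\begin{equation}\label{eq:QG}
|x-x^*|^2\le\kappa\big(\dist(x,Y)^2-\delta^2\big)\quad\text{for all }x\in W,\qquad
\kappa:=\frac{Cn}p\Big(\frac1{\sigma\delta}+\frac1{\delta^2}\Big).
\end{equation}
In that case, $|P_WP_Y(x)-x^*|^2\le\frac\kappa{1+\kappa}|x-x^*|^2$ for all $x\in\RR^n$.
\end{theorem}

\begin{proof}
Condition on $v$ and translate both sets, so that $v=0$. Give the skew-symmetric matrices the Euclidean structure with orthonormal basis $E_{ij}:=e_ie_j^\top-e_je_i^\top$, $i<j$. In this space $\Omega\sim N(0,s^2I)$, and $\op H\le|H|$ for every $H$. We apply Lemma~\ref{lem:isolation} to the functions
\[
f(\Omega):=\big(\sigma^2+|e^\Omega x_0-z|^2\big)^{1/2},\qquad x_0\in W_0,\ z\in Y.
\]
Their minimum is $F=(\sigma^2+\delta^2)^{1/2}$.

\emph{Step 1: the hypotheses of the lemma.} Duhamel's formula gives
\[
\partial_He^\Omega=\int_0^1e^{\alpha\Omega}He^{(1-\alpha)\Omega}d\alpha,\qquad
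\partial_H^2e^\Omega=2\iint_{\substack{\alpha,\beta\ge0\\ \alpha+\beta\le1}}e^{\alpha\Omega}He^{\beta\Omega}He^{(1-\alpha-\beta)\Omega}\,d\alpha\,d\beta.
\]
For a vector $x$ and a matrix $X$ we have the identities
\[
\sum_{i<j}|E_{ij}x|^2=(n-1)|x|^2,\qquad\sum_{i<j}E_{ij}XE_{ij}=X^\top-(\tr X)I.
\]
All the exponentials above are orthogonal matrices. Hence
\[
\sum_{i<j}|\partial_{E_{ij}}e^\Omega x_0|^2\le n-1,\qquad|\Delta(e^\Omega x_0)|\le n+1.
\]
The function $(\sigma^2+|\cdot|^2)^{1/2}$ has gradient of norm at most $1$ and Hessian at most $I/\sigma$. By the chain rule,
\[
|\nabla f|\le1,\qquad\nabla^2f\preceq\frac2\sigma I,\qquad\Delta f\le\frac{2n}\sigma,\qquad|\scal\Omega{\nabla f}|\le|\Omega e^\Omega x_0|\le\op\Omega.
\]
We may thus take $\Lambda=2n/\sigma+\op\Omega/s^2$. Let $t:=cp\sigma/n$ with $c$ small, so that in particular $t\le\sigma/2$. By Lemma~\ref{lem:isolation} and \eqref{eq:gauss}, with probability at least $1-p$ we have both \eqref{eq:parab} at $\Omega$ and $\op\Omega\le1$. Assume this, and assume $\delta>0$.

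\emph{Step 2: comparison of gradients.} Let $(x^*,z^*)\in W\times Y$ be a best approximation pair. Given $x\in W$, put $z:=P_Y(x)$, $d:=x-z$ and $d^*:=x^*-z^*$. Then
\begin{equation}\label{eq:eta}
\eta:=|d|^2-\delta^2=|d-d^*|^2+2\scal{d^*}{x-x^*}+2\scal{d^*}{z^*-z},
\end{equation}
and the three terms on the right are nonnegative. Let $f$ be the function indexed by $(e^{-\Omega}x,z)$. From \eqref{eq:parab}, $F\le f$ and $\nabla^2f\preceq I/t$ we obtain, at the point $\Omega$,
\[
\scal{\nabla F-\nabla f}H\le f-F+|H|^2/t\qquad\text{for all }H.
\]
Therefore $|\nabla F-\nabla f|^2\le4(f-F)/t\le2\eta/(tF)$.

Write $a\wedge x:=ax^\top-xa^\top$, so that $|a\wedge x|^2=|a|^2|x|^2-\scal ax^2$. With $a:=d/f$ and $a^*:=d^*/F$, we have
\[
\nabla f=\mathcal J^\top(a\wedge x),\qquad\nabla F=\mathcal J^\top(a^*\wedge x^*),\qquad
\mathcal JH:=\int_0^1e^{\alpha\Omega}He^{-\alpha\Omega}d\alpha.
\]
The operator $H\mapsto\Omega H-H\Omega$ is skew-adjoint with norm at most $2$. Thus $\mathcal J$ is normal, and its eigenvalues have the form $\int_0^1e^{i\alpha\lambda}d\alpha$ with $|\lambda|\le2$. Their moduli are at least $\sin1>1/2$. It follows that
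\[
|a\wedge x-a^*\wedge x^*|\le2\sqrt{2\eta/(tF)}.
\]

\emph{Step 3: the error bound.} The map $d\mapsto d/(\sigma^2+|d|^2)^{1/2}$ is $(1/F)$-Lipschitz on the convex set $W-Y$. By \eqref{eq:eta}, $|a-a^*|\le\sqrt\eta/F$. Since $|x|\le1$ and $t\le F$, we get
\[
|a^*\wedge(x-x^*)|\le4\sqrt{\eta/(tF)}.
\]
As $|a^*|=\delta/F$, the component of $x-x^*$ orthogonal to $d^*$ has squared length at most $16F\eta/(t\delta^2)$. The component along $d^*$ has length at most $\min\{2,\eta/(2\delta)\}$, again by \eqref{eq:eta}. Its squared length is therefore at most $\eta/\delta\le F\eta/(t\delta^2)$. Adding the two bounds and using $F\le\sigma+\delta$ proves \eqref{eq:QG}, and with it the uniqueness of $x^*$. The last claim follows from \eqref{eq:pg} with $z=x^*$.
\end{proof}

\begin{corollary}\label{cor:map}
With probability at least $1-2p$, every sequence $x^{k+1}=P_WP_Y(x^k)$ with $x^0\in W$ converges to a point $x^\infty\in W$ nearest to $Y$, and
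\[
|x^k-x^\infty|\le4\exp\big(-c\,\sigma^2p^3n^{-5/2}k\big)\qquad\text{for all }k\ge0.
\]
\end{corollary}

\begin{proof}
Condition on $\Omega$ and let $Z:=Y-e^\Omega W_0$. This set is closed and convex, and $\delta=\dist(v,Z)$. By Ball's theorem \cite{Ball}, every convex set in $\RR^n$ has standard Gaussian perimeter at most $4n^{1/4}$. Integrating this bound over the inner and outer parallel sets of $Z$, we find that $\dist(v,\partial Z)\ge\rho:=cp\sigma n^{-3/4}$ with probability at least $1-p$. Assume this and the event of Theorem~\ref{thm:map}.

If $v\notin Z$, then $\delta\ge\rho$, so \eqref{eq:QG} holds with $\kappa_0:=Cn^{5/2}/(\sigma^2p^3)$ in place of $\kappa$. If $v\in Z$, then $W-Y$ contains the ball of radius $\rho$ about the origin, and we use a classical argument; cf.\ \cite{BB}. Given $x\in W$ with $d:=x-P_Y(x)\ne0$, choose $x'\in W$ and $z'\in Y$ with $x'-z'=-\rho d/|d|$. The point $(\rho x+|d|x')/(\rho+|d|)$ lies in $W\cap Y$ and is within $2|d|/\rho$ of $x$.

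In both cases, the set $X$ of points of $W$ nearest to $Y$ satisfies
\[
\dist(x,X)^2\le\kappa_0\big(\dist(x,Y)^2-\delta^2\big)\qquad\text{for all }x\in W.
\]
By \eqref{eq:pg}, $\dist(x^k,X)^2\le4(1+1/\kappa_0)^{-k}$, and the sequence is Fej\'er monotone with respect to $X$. Hence it converges to a point of $X$, and $|x^k-x^\infty|\le2\dist(x^k,X)$.
\end{proof}

The next example shows that the factor $n/(p\sigma\delta)$ has the right order in all four parameters.

\begin{example}\label{ex:cube}
Let $n\ge3$, $W_0:=[-n^{-1/2},n^{-1/2}]^{n-1}\times\{0\}$ and $Y:=\{x\mid x_n=-\delta_0\}$, with $\delta_0\ge40\sigma$. Let $q$ consist of the first $n-1$ coordinates of $e^{-\Omega}e_n$. On the event that $\op\Omega\le12\sigma$ and $|v|\le8\sigma$, we have $|q|\le12\sigma$. All points of $W$ are then at a distance between $\delta_0/2$ and $3\delta_0/2$ from $Y$.

By invariance under rotations fixing $e_n$, the direction of $q$ is uniform and independent of this event. So with probability at least $cp$, the event occurs and $0<|q_i|\le12p\sigma n^{-3/2}$ for some $i$. In the coordinates of $W_0$, a MAP step subtracts $\dist(x^k,Y)\,q$ and then clips to the cube. The limit is the vertex $-\sign(q)/\sqrt n$. Starting from the center, the $i$th coordinate alone keeps the error at least $1/(2\sqrt n)$ for all $k\le n/(36p\sigma\delta_0)$.
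\end{example}

\section{Convergence analysis for basis pursuit}\label{sec:bp}

Up to a dilation, every nonempty affine subspace that misses the origin is given by a system $\bar Ax=\bar b$ with $\bar A\bar A^\top=I_m$ and $|\bar b|=1$. We fix any such system and consider \eqref{BP} with
\begin{equation}\label{eq:model}
A:=\bar A+sG,\qquad b:=\bar b+sg,
\end{equation}
where $G$ and $g$ are independent and standard Gaussian. The norm is not perturbed.

\subsection{Algorithm~\ref{alg} for an arbitrary norm}

We start with a deterministic lemma. Let $f$ be a proper closed convex function and let $L$ be the linear subspace parallel to $\M$. For $u\in\RR^n$, put $x:=\prox_f(u)$ and $y:=u-x\in\partial f(x)$. The Douglas--Rachford operator $Tu:=P_{\M+y}(x)$ is firmly nonexpansive \cite{LM}, and
\begin{equation}\label{eq:res}
u-Tu=(x-P_\M x)+P_Ly.
\end{equation}
Its fixed points are the sums $u^*=x^*+y^*$ with $x^*\in\M$ and $y^*\in\partial f(x^*)\cap L^\perp$. When $f=\|\cdot\|$, Algorithm~\ref{alg} reads $u^{k+1}=Tu^k$. Given a fixed point, define the nonnegative convex functions
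\[
D(x):=f(x)-f(x^*)-\scal{y^*}{x-x^*},\qquad D_*(y):=f^*(y)-f^*(y^*)-\scal{x^*}{y-y^*},
\]
where $f^*$ is the Fenchel conjugate of $f$.

\begin{lemma}\label{lem:kkt}
Let $\kappa\ge1$ and $\varrho>0$. Suppose that
\begin{align}
|x-x^*|^2&\le\kappa D(x)+\kappa^2\dist(x,\M)^2&&\text{if }|x-x^*|\le\varrho,\label{eq:P}\\
|y-y^*|^2&\le\kappa D_*(y)&&\text{if }y\in L^\perp\text{ and }|y-y^*|\le\varrho.\label{eq:D}
\end{align}
Then $|u-u^*|\le16\kappa|u-Tu|$ whenever $|u-u^*|\le\varrho$.
\end{lemma}

\begin{proof}
The functions $D(x^*+\cdot)$ and $D_*(y^*+\cdot)$ are conjugate to each other. After translating and rescaling, we may therefore assume that $x^*=y^*=0$, $\M=L$, $D=f$, $D_*=f^*$ and $\varrho=1$.

Let $u=x+y$ as above, with $0<\ell:=|u|\le1$. Put $\rho:=|u-Tu|$ and $\alpha:=\kappa\rho$, and suppose for a contradiction that $\alpha<\ell/16$. Since $\scal xy\ge0$, we have $|x|^2+|y|^2\le\ell^2$. Splitting along $L$ and $L^\perp$ and using \eqref{eq:res}, we get
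\[
f(x)+f^*(y)=\scal xy\le\rho\ell.
\]
Hence \eqref{eq:P} gives $|x|^2\le\alpha\ell+\alpha^2$, so that $|x|\le\ell/3$.

To bound $y$, we first remove its component in $L$. By \eqref{eq:P} and convexity,
\[
\kappa f(z)+\kappa^2|P_{L^\perp}z|^2\ge\min\{|z|,|z|^2\}\qquad\text{for all }z.
\]
Since $|P_Ly|\le\rho\le1/\kappa$, this implies
\[
\inf_z\big\{f(z)+\kappa|P_{L^\perp}z|^2+\scal{P_Ly}z\big\}\ge-\kappa\rho^2/4.
\]
By Fenchel duality, there is $y'$ with $P_Ly'=-P_Ly$ and
\[
f^*(y')+\frac{|P_{L^\perp}y'|^2}{4\kappa}\le\frac{\kappa\rho^2}4.
\]
In particular, $|y'|\le2\alpha$. The midpoint $y'':=(y+y')/2$ lies in $L^\perp$ and has norm at most $1$. By \eqref{eq:D} and convexity, $|y''|^2\le\alpha\ell/2+\alpha^2/8$, so that $|y''|\le\ell/5$. We conclude that
\[
\ell\le|x|+2|y''|+|y'|\le\big(\tfrac13+\tfrac25+\tfrac18\big)\ell<\ell,
\]
which is impossible.
\end{proof}

\begin{theorem}\label{thm:bp}
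Let $\|\cdot\|$ be any norm satisfying \eqref{eq:nu}, let $(A,b)$ be given by \eqref{eq:model}, and set
\[
K:=\frac{C\nu^2n}{\sigma p^2}.
\]
With probability at least $1-p$, problem \eqref{BP} has a unique solution $x^*$, and:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} satisfies $|x^k-x^*|\le4e^{-k/(2K^2)}|x^*|$ for all $k\ge0$;
\item[(ii)] its restarted version, with cycles of length $\lceil4K\rceil$, finds a point $x$ with $|x-x^*|\le\varepsilon|x^*|$ using $O(K\log(1/\varepsilon))$ projections onto $\M$ and $\mathcal B_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau:=c_1p\sigma/n$ and $t:=c_2p\tau/\nu^2$, where $c_1,c_2\in(0,1)$ are small absolute constants. We show that \eqref{eq:P} and \eqref{eq:D} hold with $\kappa=C/t$ and $\varrho=|u^*|$.

By \eqref{eq:gauss}, except with probability $p/50$, both $|b|$ and all singular values of $A$ lie in $[\frac12,\frac32]$. For such $A$, the dual feasible set $Q:=\{w\mid A^\top w\in\mathcal B_*\}$ lies in the ball of radius $2$. The optimal value of \eqref{BP} is $V(b):=\max_{w\in Q}\scal bw$. Let $x^*$ be a solution, let $w^*\in\partial V(b)$, and put $y^*:=A^\top w^*$. Then $u^*:=x^*+y^*$ is a fixed point of $T$. Since $|y^*|\le1$ and $|x^*|\ge1/3$, we have $|u^*|\le4|x^*|$.

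\emph{Step 1: the dual inequality.} Condition on $A$ as above. Apply Lemma~\ref{lem:isolation}, with $\tau$ in place of $t$, to the affine functions $\xi\mapsto-\scal{\bar b+\xi}w$, $w\in Q$, and to $\Lambda=2|\xi|/s^2$. Except with probability $p/4$, the multiplier $w^*$ is unique and
\[
\scal{b+h}w\le\scal{b+h}{w^*}+|h|^2/(2\tau)\qquad\text{for all }h\text{ and all }w\in Q.
\]
The choice $h=\tau(w-w^*)$ gives $\frac\tau2|w-w^*|^2\le\scal b{w^*-w}=D_*(A^\top w)$. As $D_*(A^\top w)=+\infty$ for $w\notin Q$, this proves \eqref{eq:D}.

\emph{Step 2: an inconsistent problem.} We now fix a vector $b'$ with $\frac12\le|b'|\le\frac32$, and let $A$ have its unconditioned law. Put $e:=b'/|b'|$. We can write $A=A_0+e\xi^\top$, where $\xi:=sG^\top e\sim N(0,s^2I_n)$ is independent of $A_0$. Condition on $A_0$ and define
\[
\varphi_x(\xi):=\|x\|+\frac{|Ax-b'|^2}{2\tau}>0,\qquad\Phi:=\min_x\varphi_x,\qquad\theta_x:=\frac{\scal e{b'-Ax}}\tau.
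\]
Then $\nabla\varphi_x=-\theta_xx$ and $\nabla^2\varphi_x=xx^\top/\tau$. We apply Lemma~\ref{lem:isolation} to the functions $-1/\varphi_x$, whose minimum is $F=-1/\Phi$. The Hessian of $-1/\varphi_x$ is at most $xx^\top/(\tau\varphi_x^2)$. This matrix has trace at most $\nu^2/\tau$, because $|x|\le\nu\varphi_x$.

Suppose that $x$ is a minimizer, and put $w:=(b'-Ax)/\tau$. Optimality along the ray through $x$ gives $\|x\|=\scal w{Ax}$. Hence $|b'|\theta_x=\|x\|+\tau|w|^2$, while $\Phi=\|x\|+\tau|w|^2/2$. Therefore
\begin{equation}\label{eq:theta}
\tfrac23\Phi\le\theta_x\le4\Phi.
\end{equation}
It follows that $|\nabla(1/\varphi_x)|\le4\nu$ at minimizers. So the semiconcave function $F$ is Lipschitz, and we may take $\Lambda=\nu^2/\tau+4\nu|\xi|/s^2$. By \eqref{eq:gauss} and the choice of $t$, inequality \eqref{eq:parab} holds for $F$ except with probability $p/4$.

\emph{Step 3: opening the gap.} Call a pair $(A,b')$ \emph{regular} if $\frac12\le|b'|\le\frac32$ and \eqref{eq:parab} holds in the setting of Step~2. This is a closed condition. By Step~2 and Fubini's theorem, the random pair $(A,b)$ is regular except with probability $p/4+p/100$. For each $A$ with singular values in $[\frac12,\frac32]$, apply Lemma~\ref{lem:transport} with $B=\partial V$ and with $E$ the set of those $b'$ for which $(A,b')$ is not regular. Averaging over $A$ shows that, at an additional cost of $p/4$ in probability, the pair $(A,b+\tau w^*)$ is regular. The failure probabilities incurred so far add up to less than $p$.

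\emph{Step 4: the primal inequality.} Take $b':=b+\tau w^*$ in Step~2. Expanding the square gives
\[
\varphi_x=\varphi_{x^*}+\eta,\qquad\eta:=D(x)+\frac{|Ax-b|^2}{2\tau}\ge0.
\]
Thus $x^*$ is a minimizer. Write $\theta:=\theta_{x^*}$ and $\Phi:=\Phi(\xi)$. Since $\frac\tau2(\theta_x-\theta)^2\le\eta$, for every $h\in\RR^n$ we have
\[
\varphi_x(\xi+h)=\Phi+\eta-\theta_x\scal xh+\frac{\scal xh^2}{2\tau}
\le\Phi+2\eta-\theta\scal xh+\frac{\scal xh^2}\tau.
\]
On the other hand, regularity and the tangent inequality $-1/\varphi\le-1/\Phi+(\varphi-\Phi)/\Phi^2$ yield
\[
\varphi_x(\xi+h)\ge\Phi-\theta\scal{x^*}h-\frac{\Phi^2|h|^2}{2t}.
\]
Comparing the two bounds and optimizing over $h$, we obtain
\[
\theta^2|x-x^*|^2\le8\eta\Big(\frac{|x|^2}\tau+\frac{\Phi^2}{2t}\Big).
\]
If $|x-x^*|\le|u^*|$, then $|x|\le5|x^*|\le5\nu\Phi$. By \eqref{eq:theta}, it follows that $|x-x^*|^2\le C\eta/t$. Since $|Ax-b|\le\frac32\dist(x,\M)$ and $t\le\tau$, this proves \eqref{eq:P}.

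Both $D$ and $\dist(\cdot,\M)$ vanish on the convex solution set, so \eqref{eq:P} shows that $x^*$ is the only solution. Lemma~\ref{lem:kkt} gives \eqref{eq:EB}. Items (i) and (ii) now follow from Proposition~\ref{prop:rates} and the nonexpansiveness of $\prox_f$.
\end{proof}

\subsection{BP-MAP with finite inner loops}

For the $\ell_1$-norm one can afford to close the gap. Let $\bar r$ be the least $\ell_1$-norm of a point of $\M$, and let $\mathcal B_1(r)$ be the $\ell_1$-ball of radius $r$. Starting from $r_0:=0$ and $z^0:=0$, consider
\begin{equation}\label{eq:bpmap}
r_{k+1}:=r_k+\tfrac12\dist(z^k,\M),\qquad z^{k+1}:=\big(P_{\mathcal B_1(r_{k+1})}P_\M\big)^N(z^k).
\end{equation}
This is the method of \cite{BBSS}, with the radius step halved and each inner loop stopped after $N$ steps.

\begin{theorem}\label{thm:bpmap}
Let $(A,b)$ be given by \eqref{eq:model} and put $\omega:=c\,\sigma^2p^3n^{-7/2}$. With probability at least $1-2p$, the $\ell_1$ problem has a unique solution $x^*$, and
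\begin{equation}\label{eq:omega}
\omega|z-x^*|\le\dist(z,\M)\qquad\text{for all }z\in\mathcal B_1(\bar r).
\end{equation}
On this event, iteration \eqref{eq:bpmap} with $N:=\lceil40/\omega^2\rceil$ reaches $|z^k-x^*|\le\varepsilon|x^*|$ after a total of $O\big(\sqrt n\,\omega^{-2}\log(n/(\omega\varepsilon))\big)$ projections.
\end{theorem}

\begin{proof}
We work on the event constructed in the proof of Theorem~\ref{thm:bp}, for the norm $\|\cdot\|_1/\sqrt n$. There \eqref{eq:P} holds with $\kappa=Cn^2/(\sigma p^2)$. Moreover, the problem $\max\{\scal bw\mid\|A^\top w\|_\infty\le1\}$ has a unique solution $w$, and $0<|w|\le2\sqrt n$. Put $y:=A^\top w$.

If $|y_i|<1$, then $w$ remains the unique solution when the constraint of the $i$th column $A_i$ is deleted. The reduced problem is independent of $A_i$. Whenever it has a unique solution $w^{(i)}\ne0$, the variable $\scal{A_i}{w^{(i)}}$ is conditionally Gaussian with standard deviation $s|w^{(i)}|$. It lies within $\alpha|w^{(i)}|$ of $\pm1$ with probability at most $2\alpha/s$. Take $\alpha:=ps/(2n)$. By a union bound, except with an additional probability $p$,
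\begin{equation}\label{eq:slack}
|y_i|=1\quad\text{or}\quad1-|y_i|\ge\alpha|w|,\qquad i=1,\dots,n.
\end{equation}

Let $z\in\mathcal B_1(\bar r)$. Obtain $\tilde z$ from $z$ by setting to zero the coordinates with $y_iz_i\ne|z_i|$. By \eqref{eq:slack} and $\alpha|w|\le2$,
\[
\alpha|w|\,|z-\tilde z|\le\|z\|_1-\scal yz\le\scal y{P_\M z-z}\le\tfrac32|w|\dist(z,\M).
\]
The function $D$ vanishes on the segment from $x^*$ to $\tilde z$. Applying \eqref{eq:P} to a point of this segment near $x^*$ and rescaling, we get $|\tilde z-x^*|\le\kappa\dist(\tilde z,\M)$. Altogether, $|z-x^*|\le(4\kappa/\alpha)\dist(z,\M)$, which is \eqref{eq:omega}.

Now put $g_k:=\bar r-r_k$ and $\delta_k:=\dist(z^k,\M)$. We claim that $g_k>0$ and $\delta_k\le\frac32g_k$ for all $k$. This holds for $k=0$, since $\delta_0\le|x^*|\le\bar r$. If it holds for $k$, then $g_{k+1}\ge g_k/4>0$. The point $\hat z:=(r_{k+1}/\bar r)x^*$ belongs to $\mathcal B_1(r_{k+1})$ and satisfies $|\hat z-x^*|\le g_{k+1}$. By \eqref{eq:omega},
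\[
|z^k-\hat z|\le\delta_k/\omega+g_{k+1}\le7g_{k+1}/\omega.
\]
The distance to $\M$ does not increase along the inner loop. Summing \eqref{eq:pg} therefore gives
\[
\delta_{k+1}^2\le g_{k+1}^2+|z^k-\hat z|^2/N\le\tfrac94g_{k+1}^2,
\]
which proves the claim.

Finally, $\bar r\le\|P_\M z^k\|_1\le r_k+\sqrt n\,\delta_k$, so that $g_{k+1}\le(1-\frac1{2\sqrt n})g_k$. Consequently,
\[
|z^k-x^*|\le\frac{3g_k}{2\omega}\le\frac{3\sqrt n}{2\omega}\,e^{-k/(2\sqrt n)}|x^*|.
\]
Each outer step uses $O(N)$ projections, and the stated count follows.
\end{proof}

\section{Nonexpansive maps and general convex programs}\label{sec:general}

The proofs so far rely on an optimal value function, which a general fixed point problem does not have. We replace it by a volume argument. A nonexpansive map that brings two points much closer together must lose a fixed fraction of the volume near them. A resolvent close to the identity, however, loses little volume in total.

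We need the Hopf--Dunford--Schwartz inequality \cite[Section~VIII.7]{DS}. Let $(S_\theta)_{\theta\ge0}$ be a strongly continuous semigroup on $L^1(\mu)$ that contracts both the $L^1$-norm and the $L^\infty$-norm. Then, for $\chi\in L^1(\mu)$ and $\lambda>0$,
\begin{equation}\label{eq:HDS}
\mu\Big\{\sup_{\Theta>0}\Big|\frac1\Theta\int_0^\Theta S_\theta\chi\,d\theta\Big|>\lambda\Big\}\le\frac2\lambda\int|\chi|\,d\mu.
\end{equation}

\begin{lemma}\label{lem:volume}
Let $B$ be a maximal monotone operator on $\RR^n$ with nonempty values of norm at most $\beta$. Let $t>0$ satisfy $\alpha:=t\beta\le\sigma/n$, and put $J:=(I+tB)^{-1}$. Then the open set
\[
E:=\big\{a\in\RR^n\ \big|\ |Ja-Ja'|<\tfrac14|a-a'|\text{ for some }a'\big\}
\]
has $N(0,s^2I_n)$-measure at most $C\alpha n/\sigma$.
\end{lemma}

\begin{proof}
The map $J$ is nonexpansive and $|Ja-a|\le\alpha$. Its fibers $J^{-1}(z)=z+tB(z)$ are nonempty and convex. By the area formula almost all of them are finite, and hence singletons. Thus
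\begin{equation}\label{eq:area}
\int\psi(Ja)\,|\det\nabla J(a)|\,da=\int\psi(z)\,dz\qquad\text{for all measurable }\psi\ge0.
\end{equation}
Let $\chi:=1-|\det\nabla J|\in[0,1]$, and let $\gamma_\theta$ be the density of $N(0,\theta I_n)$.

\emph{Step 1: the total loss of volume.} For $\theta\ge s^2$, identity \eqref{eq:area} and \eqref{eq:gauss} give
\begin{equation}\label{eq:loss}
\int\chi\gamma_\theta=\int(\gamma_\theta\circ J-\gamma_\theta)\,|\det\nabla J|
\le\int\gamma_\theta(a)\big(e^{\alpha|a|/\theta}-1\big)\,da\le\frac{C\alpha n}\sigma.
\end{equation}

\emph{Step 2: the loss near a point of $E$.} Let $a\in E$, let $a'$ be as in the definition of $E$, and put $\ell:=|a-a'|$. Then $\ell\le\ell/4+2\alpha$, so $\ell\le3\alpha$. Fix $\theta\in[\ell^2,2\ell^2]$ and define
\[
k_{a,a'}(z):=\max\{\gamma_\theta(z-a),\gamma_\theta(z-a')\}.
\]
Its integral is $\Psi(\ell/\sqrt\theta)$, where $\Psi(\lambda):=1+\PP(|N(0,1)|\le\lambda/2)$. Since $J$ is nonexpansive, $k_{a,a'}(z)\le k_{Ja,Ja'}(Jz)$. By \eqref{eq:area},
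\[
\int k_{a,a'}\,\chi\ge\Psi\Big(\frac\ell{\sqrt\theta}\Big)-\Psi\Big(\frac\ell{4\sqrt\theta}\Big)\ge c.
\]
We also have
\[
\int\frac{k_{a,a'}(z)^2}{\gamma_\theta(z-a)}\,dz\le1+e^{\ell^2/\theta}\le4.
\]
The Cauchy--Schwarz inequality and $\chi^2\le\chi$ now show that
\begin{equation}\label{eq:local}
(\gamma_\theta*\chi)(a)\ge c\qquad\text{for all }\theta\in[\ell^2,2\ell^2].
\end{equation}

\emph{Step 3: the maximal inequality.} Define a semigroup and a probability density by
\[
S_\theta\psi:=e^{-\theta/\alpha^2}\,\gamma_\theta*\psi,\qquad
\mu:=\alpha^{-2}\int_0^\infty e^{-\theta/\alpha^2}\gamma_{s^2+\theta}\,d\theta.
\]
We have $S_\theta\mu\le\mu$, and the kernel of $S_\theta$ is symmetric. Hence $S_\theta$ contracts $L^1(\mu)$ as well as $L^\infty$. Strong continuity follows by approximation with bounded continuous functions. For $a\in E$, take $\Theta=2\ell^2\le18\alpha^2$. By \eqref{eq:local}, the average in \eqref{eq:HDS} at $a$ exceeds a positive absolute constant. So \eqref{eq:HDS} and \eqref{eq:loss} give $\mu(E)\le C\alpha n/\sigma$.

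It remains to compare $\mu$ with $\gamma_{s^2}$. We have $\gamma_{s^2+\theta}\ge e^{-n\theta/(2s^2)}\gamma_{s^2}$ and $n\alpha^2\le s^2$. Therefore $\mu\ge\frac23\gamma_{s^2}$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:general}
Let $T:\RR^n\to\RR^n$ be nonexpansive, let $R\ge1$, and let $v\sim N(0,s^2I_n)$. With probability at least $1-p$, every fixed point $u^*$ of $T+v$ with $|u^*|\le R$ satisfies
\[
|u-u^*|\le\frac{CnR}{\sigma p}\,|u-Tu-v|\qquad\text{whenever }|u|\le2R.
\]
\end{theorem}

\begin{proof}
Let $\mathcal N$ be the normal cone operator of the ball of radius $2R$ about the origin. The operator $I-T+\mathcal N$ is maximal monotone with bounded domain, so it is surjective. Its inverse $B$ satisfies the hypotheses of Lemma~\ref{lem:volume} with $\beta=2R$. Take $t:=cp\sigma/(nR)$. By Lemmas~\ref{lem:volume} and~\ref{lem:transport}, the set $v+tB(v)$ misses $E$ with probability at least $1-p$.

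On this event, let $u^*$ and $u$ be as in the statement. Then $u^*\in B(v)$ and $u\in B(u-Tu)$. Put $a:=v+tu^*$ and $a':=u-Tu+tu$. We have $a\notin E$, $Ja=v$ and $Ja'=u-Tu$. Hence
\[
|u-Tu-v|\ge\tfrac14|a-a'|\ge\tfrac t4|u-u^*|,
\]
where the last step uses the monotonicity of $B$.
\end{proof}

\begin{example}\label{ex:general}
The order of the constant cannot be improved. Let $R=1$ and let $T$ be the projection onto $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$. The fixed point of $T+v$ is $u^*=v+\sign(v)/(2\sqrt n)$. With probability at least $p/4$, we have $|v|\le1/2$ and $|v_i|\le ps/n$ for some $i$. Then $|u^*|\le1$. Setting the $i$th coordinate of $u^*$ to zero gives a point with residual $|v_i|$, at distance at least $1/(2\sqrt n)$ from $u^*$. The ratio of distance to residual is at least $n/(2\sigma p)$.
\end{example}

Now let $f$ be any proper closed convex function, and let $\M$ be any nonempty affine subspace, with parallel subspace $L$. Consider
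\begin{equation}\label{eq:CP}
\min\ f(x)-\scal vx\qquad\text{s.t.}\qquad x\in\M+v.
\end{equation}
Up to an additive constant, the objective on the feasible set depends on $v$ only through $P_Lv$. The constraint depends on $v$ only through $P_{L^\perp}v$. Thus the cost and the right-hand side are perturbed independently. An \emph{optimal pair} consists of $x^*\in\M+v$ and $y^*\in\partial f(x^*)$ with $y^*-v\in L^\perp$.

\begin{corollary}\label{cor:convex}
Let $T$ be the Douglas--Rachford operator of $f$ and $\M$, let $v\sim N(0,s^2I_n)$, let $R\ge1$, and set $K:=CnR/(\sigma p)$. With probability at least $1-p$, the following holds. If \eqref{eq:CP} has an optimal pair with $|x^*+y^*|\le R$, then the iterates $u^0:=0$, $u^{k+1}:=Tu^k+v$ satisfy
\[
|\prox_f(u^k)-x^*|\le Re^{-k/(2K^2)}.
\]
Moreover, the restarted iteration of $T+v$, with cycles of length $\lceil4K\rceil$, reaches accuracy $\varepsilon R$ in $O(K\log(1/\varepsilon))$ steps.
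\end{corollary}

\begin{proof}
By \eqref{eq:res}, $x^*+y^*$ is a fixed point of the firmly nonexpansive map $T+v$. Apply Theorem~\ref{thm:general} and Proposition~\ref{prop:rates}.
\end{proof}

The iteration in Corollary~\ref{cor:convex} is the Douglas--Rachford method for \eqref{eq:CP}. Taking for $f$ a linear function plus the indicator of a closed convex cone covers conic programs, and semidefinite programs in particular. Each step then costs one projection onto the cone and one onto $\M$.

\section{Concluding remarks}\label{sec:concluding}

After a small random rigid motion, inconsistency guarantees fast alternating projections between arbitrary closed convex sets, one of which is bounded. Once the gap exceeds the size of the perturbation, the bound on the condition number is inversely proportional to the gap. Keeping the gap open solves perturbed basis pursuit in any norm, with a number of projections per digit that is polynomial in $n$, $\nu$, $1/\sigma$ and $1/p$. For the $\ell_1$-norm, the same holds for a finite version of BP-MAP.

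All of our bounds concern the perturbed instance and count exact projections. They hold with high probability and do not bound the expected number of steps. The restarted methods use an upper bound on $K$ to set the cycle length, whereas Algorithm~\ref{alg} needs no such input. We have shown sharpness for the first term in Theorem~\ref{thm:map} and for Theorem~\ref{thm:general}. We do not claim that the exponents in Corollary~\ref{cor:map} or in Theorems~\ref{thm:bp} and~\ref{thm:bpmap} are optimal. It would be of interest to determine the true dependence on $\nu$, and to extend Theorem~\ref{thm:map} to cyclic projections onto three or more independently moved sets.

\end{document}
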